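\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\qpoly}{qpoly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\same}{same}
\DeclareMathOperator{\diff}{diff}
\newcommand{\lrl}{\textsc{Linear-RL}}
\newcommand{\csat}{\textsc{Circuit-Sat}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cproblem}[3]{\begin{center}\begin{minipage}{0.9\textwidth}
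\hrulefill\\[4pt]\textbf{Complexity problem}\quad #1\\[3pt]
\begin{tabular}{@{}p{0.1\linewidth}@{}p{0.89\linewidth}}
\textit{Input:}&#2\\ \textit{Goal:}&#3\end{tabular}\\[4pt]
\vphantom{.}\hrulefill\end{minipage}\end{center}}

\title{Reinforcement Learning with Linear Function Approximation\\ Is Equivalent to Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function approximation is meant to spare a learner from going through all $S$ states of its environment. Do linear optimal value functions achieve this? With a constant number of actions they do for samples. For running time, Kane, Liu, Lovett, Mahajan, Szepesv\'ari and Weisz proved a lower bound exponential in a power of the feature dimension and the horizon. In terms of $S$, however, that bound is only $S^{o(1)}$.

We show that the exponent of $S$ in the running time of linear reinforcement learning \emph{equals} the exponent of circuit satisfiability. Given the code of a simulator, the problem can be solved in time $S^\gamma$ if and only if satisfiability of circuits with $v$ inputs can be decided in time $2^{\gamma v}$, up to factors quasi-polynomial in the input size. This holds already for two actions. If the transitions are also required to be deterministic, time $S^{1-o(1)}$ is necessary under the randomized Strong Exponential Time Hypothesis, on instances where $\polylog(S)$ samples suffice. Tabular dynamic programming is then essentially optimal. With $\log S$ actions we obtain an unconditional lower bound of $S/\polylog(S)$ queries.
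\end{abstract}

\tableofcontents

\section{Introduction}

Dynamic programming solves a Markov decision process (MDP) in time roughly linear in its number of states $S$. In most applications this is far too slow. The theory of reinforcement learning (RL) with function approximation therefore looks for assumptions under which the polynomial dependence on $S$ can be removed.

A basic assumption of this kind is that the optimal value functions $Q^*$ and $V^*$ are linear in $d$ given features. For samples, it does the job. With horizon $H$ and a constant number of actions, $\poly(d,H)$ simulator calls suffice, whatever $S$ is \cite{WAJ21,WSG22}; see also \cite{DKL21}. For running time, Kane, Liu, Lovett and Mahajan \cite{KLLM22} ruled out $\poly(d,H)$ unless $\mathrm{NP}=\mathrm{RP}$. Kane, Liu, Lovett, Mahajan, Szepesv\'ari and Weisz \cite{KLL23} raised this to $\exp(\tilde\Omega(\min(d,H)^{1/4}))$ under the randomized Exponential Time Hypothesis.

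These results do not say whether the polynomial dependence on $S$ can be removed. The hard MDPs of \cite{KLL23} are trees of depth $\Omega(v^2)$, built from formulas with $v$ variables, and the time bound is $\exp(v/\polylog v)=S^{o(1)}$. A sharper analysis would not change this. The same paper records an algorithm with running time $\exp(O(\sqrt H\log d))$, which is $S^{o(1)}$ whenever $S=2^{\Omega(H)}$ and $\log d=o(\sqrt H)$. So on the known hard instances, linearity still gives a very large speedup over dynamic programming. One could hope that it always gives time $S^{o(1)}$, or at least $S^{0.99}$.

We show that such a speedup exists exactly when there is a matching speedup over exhaustive search for every efficiently checkable condition.

\section{Our Contributions}

We first fix the model and then state the results. Logarithms are to base two, $[\mathcal E]$ is the indicator of a condition $\mathcal E$, and $\qpoly(N)$ stands for $2^{(\log N)^{O(1)}}$.

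\subsection{Preliminaries}

\paragraph{Markov Decision Process (MDP).}
An MDP has state space $\{0,1\}^n$ of size $S=2^n$, a start state $s_0$, an additional end state $\bot$, and $k$ actions. Taking action $a$ at state $s$ gives a random reward in $[0,1]$ with mean $r(s,a)$, and a next state drawn from $P(s,a)$. Every trajectory, from any state, reaches $\bot$ within $H$ steps. The MDP is \emph{deterministic} if each $P(s,a)$ is a point mass; its rewards may still be random.

We write $V^\pi$ for the expected total reward of a policy $\pi$, and $V^*,Q^*$ for the optimal value functions. They are \emph{linear} in features $\psi$ with values in the unit ball of $\R^d$ if there is a vector $\theta$ with $\|\theta\|_2\le B$ such that
\[
V^*(s)=\ip{\theta}{\psi(s)},\qquad Q^*(s,a)=\ip{\theta}{\psi(s,a)}\qquad\text{for all }s,a .
\]
Here $B$ is a known positive integer, and $\psi(\bot)=0$. Following \cite{KLL23}, a policy is \emph{good} if $V^\pi(s_0)>V^*(s_0)-1/8$.

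\paragraph{Computational Problems.}
In the \emph{oracle model} of \cite{KLL23}, an algorithm can ask for the features, a reward sample and a next state at any state and action. We mostly work in the \emph{circuit model}, where it also receives the code of this oracle. The code consists of Boolean circuits with rational outputs that compute the features and sample rewards and next states. The samplers read a seed that is uniform in a given range $\{1,\dots,Z\}$. The \emph{size} $N$ of an instance is $n+d+H+k+B$ plus the sizes of these circuits.

\cproblem{\lrl}{Circuits for an MDP and its features, with the promise that $V^*$ and $Q^*$ are linear.}{Output a good policy with probability at least $9/10$.}

\cproblem{\csat}{A Boolean circuit $C$ of fan-in two with $m$ gates, $v$ of which are inputs.}{Decide, with probability at least $2/3$, whether $C(w)=1$ for some $w\in\{0,1\}^v$.}

A policy is output as a circuit. Our lower bounds only run the policy, so they apply equally to action sequences and to online planners. An oracle algorithm can be run in the circuit model at cost $\poly(N)$ per call. Time lower bounds in the circuit model therefore carry over to the oracle model.

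\begin{definition}[Randomized Strong Exponential Time Hypothesis (rSETH), after \cite{IP01}]
For each $\eps>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $v$ variables has no bounded-error randomized algorithm with running time $O(2^{(1-\eps)v})$.
\end{definition}

\subsection{The state space exponent of \lrl}

Our main result identifies the dependence on $S$. It uses no complexity assumption.

\begin{theorem}[Equivalence with exhaustive search]\label{thm:equiv}
For every $\gamma\in[0,1]$, the following statements about randomized algorithms are equivalent.
\begin{enumerate}
\item[(a)] \csat\ can be solved in time $2^{\gamma v}\qpoly(m)$.
\item[(b)] \lrl\ can be solved in time $S^\gamma\qpoly(N)$.
\item[(c)] \lrl\ with two actions can be solved in time $S^\gamma\qpoly(N)$.
\item[(d)] \lrl\ on deterministic MDPs can be solved in time $S^\gamma\qpoly(N)$.
\end{enumerate}
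\end{theorem}

Statement (a) is not known for any $\gamma<1$. It would refute rSETH, and it would speed up key search against every efficiently computable cipher by an exponential factor. The failure of (a) is thus a weak hardness assumption. By the theorem, a lower bound for \lrl\ cannot be based on a weaker one.

The hardest implication is from (c) to (a). With two actions, $\poly(d,H,B)$ simulator calls suffice, so no reduction that treats $C$ as a black box can prove it. Our reduction arithmetizes the circuit and uses stochastic transitions.

The problem studied in \cite{KLLM22,KLL23} has both few actions and deterministic transitions. For that problem we get the optimal exponent from rSETH.

\begin{theorem}[Dynamic programming is optimal]\label{thm:seth}
Assume rSETH. For every $\eps>0$ there is a constant $K$ such that no randomized algorithm solves \lrl\ in time $S^{1-\eps}\poly(N)$ on deterministic MDPs with two actions and $d,H\le K\log^2S$. In the oracle model, the same holds for time $S^{1-\eps}\poly(d,H,B)$.
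\end{theorem}

On our instances $\polylog(S)$ samples suffice, and dynamic programming takes time $S\polylog(S)$. The computational-statistical gap is therefore essentially as large as it can be. The horizon is also nearly as short as it can be. If $d\le\polylog(S)$ and $H\le(\log S)^{2-\Omega(1)}$, the algorithm in \cite[Appendix B]{KLL23} takes time $S^{o(1)}$.

With logarithmically many actions no assumption is needed.

\begin{theorem}[Query lower bound]\label{thm:query}
In the oracle model, for infinitely many $S$, finding a good policy with probability $9/10$ requires $\Omega(S/\log^3S)$ calls. This holds for deterministic MDPs with linear $V^*$ and $Q^*$, at most $\log S$ actions, $d,H=O(\log^2S)$ and $B=O(\log S)$.
\end{theorem}

The equivalence also shows what linearity does provide. Our upper bound, Proposition~\ref{prop:upper}, solves \lrl\ with $\poly(N)$ searches over the state space. It can be run in time $S\poly(N)$ with only $\poly(N)$ space. With Grover search \cite{Gro96} it takes quantum time $\sqrt S\poly(N)$. Our reductions also apply to quantum algorithms, so an exponent below $1/2$ would beat Grover's algorithm on \csat.

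Two questions remain open. We do not know whether Theorem~\ref{thm:equiv} holds when the restrictions in (c) and (d) are imposed together; Theorem~\ref{thm:seth} starts from CNF formulas rather than circuits. We also do not know whether the quasi-polynomial overhead can be made polynomial for two actions. Every other implication has polynomial overhead.

\paragraph{Related Work.}
The closest works are \cite{KLLM22,KLL23}. From \cite{KLLM22} we take the walk that flips a variable of a violated clause, with values that are polynomials in the unknown solution. Rounds that shrink the values, and that revisit the coordinates one at a time, come from \cite{WSG22,KLL23}. Hiding the solution behind exponentially small rewards goes back to \cite{WAS21}. Theorem~\ref{thm:query} makes the few-action query lower bound of \cite{WSG22} nearly linear in $S$. For an undiscounted infinite-horizon problem with $\Theta(\log S)$ actions, a query lower bound of $S^{\Omega(1)}$ appears in \cite[Theorem 3.1]{WAJ21}.

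Polynomial time is possible when the rewards are deterministic as well as the transitions \cite{WV13}, and under stronger linearity assumptions such as those of \cite{KZW26,MRO26}. Outside RL, many dynamic programs are known to be optimal under SETH \cite{LMS11,BI15}, and some under weaker hypotheses about branching programs \cite{AHWW16}.

Our circuit reduction uses three classical ideas: locating a differing input \cite{KW90}, binary search over a disputed computation \cite{FK97,CRR13}, and multilinear extensions restricted to random lines \cite{BFL91}. The new difficulty is to run such a protocol so that the optimal value is \emph{exactly} a low-degree polynomial at every state, including the states reached after false answers. The upper bound combines two known tools: approximate linear programming with constraint generation \cite{SS85,dFV03,SP01}, and extrapolation from a core set \cite{LSW20,YHA22}.

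\paragraph{Remainder of this paper.}
Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:det} builds the deterministic MDPs and proves Theorems~\ref{thm:seth} and~\ref{thm:query}. Section~\ref{sec:circ} treats circuits with two actions and proves Theorem~\ref{thm:equiv}. Appendix~\ref{app:unique} states the results on satisfiability that we use, and Appendix~\ref{app:upper} gives the upper bound.

\section{Proof Overview}\label{sec:overview}

Suppose that a formula or circuit has a unique solution $w^*\in\{0,1\}^v$. We attach to each state $s$ an explicit function $F_s(y)$ of a hypothetical solution $y$, and arrange that $V^*(s)=F_s(w^*)$. If these functions span a space of small dimension, then $V^*$ is linear. They must shrink exponentially along every trajectory that misses $w^*$, so that the last reward can be sampled without knowing $w^*$.

To preserve the exponent, a state can store \emph{one} assignment and almost nothing else. In particular it cannot store a set of used variables, a history of rounds, or the auxiliary variables of a probabilistically checkable proof.

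\paragraph{Forgetting the History.}
For CNF formulas we allow a variable to be flipped repeatedly. We can then force $4v$ flips per round without any gap assumption on the formula. These flips move the argument of a fixed quadratic into its flat part. The learner then revisits each coordinate, which exchanges the flat quadratic for a fresh copy at a quarter of the scale. What remains of the old round is a known number. We pay it out as a reward, so no later state has to remember it.

\paragraph{Disputes.}
A circuit that rejects $w$ offers no short violated clause. Adding a variable for each gate would make the states far too long. We instead let the learner argue that the computations on $w$ and $w^*$ differ. A binary search over encoded prefixes of the computation takes $\log m$ phases, and each phase multiplies the value by a polynomial of degree at most two. At the end, either the learner points to an input where it claims that $w$ is wrong, or a random line lets us extract a factor of at most $1/2$.

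\paragraph{Turning Sums into Maxima.}
Each dispute leaves behind a term that depends on the current $w$, and we cannot store these terms. A stochastic transition can replace a sum by one random summand, scaled up by the total weight of the sum. A maximum needs no such scaling, because the learner chooses the term. When the learner points to input $i$, the leftover term and the indicator $[y_i=w_i]$ cannot both be nonzero. Their sum is then their maximum, which saves one unit of weight. After $v$ disputes the total weight has dropped by a constant factor, and only a short monomial has to be remembered. We repeat this a few times and then reduce the monomial to a single factor, at a cost smaller than the gain.

\section{Lower Bound Construction for Deterministic MDPs}\label{sec:det}

In all our MDPs some states are called \emph{solved}. A solved state records a satisfying assignment and leads to $\bot$. We say that an instance \emph{encodes} a formula or circuit $C$ if the following holds whenever $C$ has exactly one satisfying assignment: the instance meets the promise of \lrl, and every good policy reaches a solved state with probability at least $1/4$.

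\begin{proposition}\label{prop:det}
In each of the following cases one can construct, in polynomial time, a deterministic instance that encodes $C$ and has $2^v\le S\le O(v^32^v)$ and $B=O(\sqrt d)$.
\begin{enumerate}
\item $C$ is a $q$-CNF formula with $v$ variables and $m$ clauses. Then $k=2$, $d=O(v^2+qmv)$ and $H=O(qv^2)$.
\item $C$ is a circuit with $v\ge2$ inputs. Then $k=v$ and $d,H=O(v^2)$. Each oracle call uses $C$ only by evaluating it at two points at most.
\end{enumerate}
\end{proposition}

\paragraph{Potentials and Final Rewards.}
The following conventions are shared with Section~\ref{sec:circ}. Each state $s$ has a \emph{potential} $F_s:\{0,1\}^v\to[0,1]$, and $F_\bot=0$. There are three kinds of states.
\begin{itemize}
\item At a \emph{solved} state that records $w$, every action pays $F_s(w)$ and leads to $\bot$.
\item A \emph{lottery} state has $F_s\le2^{-v}$. Every action draws a uniform $y\in\{0,1\}^v$, pays $2^vF_s(y)C(y)$, and leads to $\bot$.
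\item At an \emph{ordinary} state, each reward is an explicit constant, which is zero unless stated otherwise.
\end{itemize}
A string that does not describe a state of the construction is an ordinary state with potential zero that leads to $\bot$. None of these rules refers to $w^*$. This is what allows us to give the simulator's code to the learner.

\subsection{From CNF formulas to 2-action MDPs}

We may assume that every clause is nonempty and that its variables are distinct. Put
\[
g(x)=\Bigl(1-\frac{x}{5v}\Bigr)^2,\qquad c_\rho=\tfrac34\cdot4^{-\rho},\qquad b_\rho=c_\rho/3 .
\]
The function $g$ decreases on $[0,5v]$, and $b_\rho=b_{\rho+1}+c_{\rho+1}$. Let $w^{\oplus i}$ be $w$ with bit $i$ flipped. Let $\dist$, $\dist_{\le i}$ and $\dist_{>i}$ be the Hamming distance on all coordinates, on the first $i$, and on the rest. If $C(w)=0$, let $I_j(w)$ be the list of variables in the first clause violated by $w$, from its $j$th variable onward.

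\paragraph{States.}
For each round $0\le\rho<v$ and each $w\in\{0,1\}^v$ we have the following states.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
State & Range & Potential at $y$\\ \midrule
$\st{Walk}(\rho,l,w)$ & $0\le l\le4v$ & $b_\rho+c_\rho\,g(l+\dist(w,y))$\\[2pt]
$\st{Choose}(\rho,l,w,j)$ & $0\le l<4v$, $C(w)=0$, $I=I_j(w)\ne\emptyset$ & $b_\rho+c_\rho\,g(l+\dist(w,y)+2[y_I=w_I])$\\[2pt]
$\st{Reset}(\rho,i,e,w)$ & $0\le e\le i\le v$ & $b_{\rho+1}+c_\rho\,g(4v+e+\dist_{>i}(w,y))$\\
 & & $\qquad{}+c_{\rho+1}\,g(\dist_{\le i}(w,y))$\\
\bottomrule
\end{tabular}
\end{center}
We also have the states $\st{Walk}(v,0,w)$, with potential given by the same formula. The start state is $\st{Walk}(0,0,0^v)$. Every argument of $g$ lies in $[0,5v]$. For $\st{Choose}$ this holds because $y_I=w_I$ implies $\dist(w,y)\le v-1$. In round $\rho$ all potentials are at most $b_\rho+c_\rho=4^{-\rho}$.

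\paragraph{Termination Condition.}
A $\st{Walk}$ state with $C(w)=1$ is solved. The remaining states $\st{Walk}(v,0,w)$ are lottery states. All other states are ordinary.

\paragraph{State Action Transition.}
When only one successor is named, all actions lead to it.
\begin{enumerate}
\item An ordinary state $\st{Walk}(\rho,l,w)$ leads to $\st{Choose}(\rho,l,w,1)$ if $l<4v$, and to $\st{Reset}(\rho,0,0,w)$ if $l=4v$.
\item At $\st{Choose}(\rho,l,w,j)$, let $i$ be the first variable of $I_j(w)$. The first action leads to $\st{Walk}(\rho,l+1,w^{\oplus i})$. The second leads to $\st{Choose}(\rho,l,w,j+1)$ if that state exists, and otherwise copies the first.
\item For $i<v$, the two actions at $\st{Reset}(\rho,i,e,w)$ lead to $\st{Reset}(\rho,i+1,e,w)$ and to $\st{Reset}(\rho,i+1,e+1,w^{\oplus(i+1)})$.
\item The state $\st{Reset}(\rho,v,e,w)$ pays $c_\rho\,g(4v+e)$ and leads to $\st{Walk}(\rho+1,0,w)$.
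\end{enumerate}
For part 2 of Proposition~\ref{prop:det}, we delete the $\st{Choose}$ states. At an ordinary state $\st{Walk}(\rho,l,w)$ with $l<4v$, action $i\in\{1,\dots,v\}$ now leads to $\st{Walk}(\rho,l+1,w^{\oplus i})$. Elsewhere the additional actions copy the first.

\paragraph{Size of state space.}
A state consists of its type, the string $w$, and at most three counters of range $O(v)$. Hence $S=O(v^32^v)$. A round takes $O(qv)$ steps in part 1 and $O(v)$ steps in part 2.\footnote{In \cite{KLL23} a reachable state must also determine the number of steps taken. This already holds in part 2. In part 1 we can append a step count, restricted to be at most the number of steps it would take to reach the current counters if every flip took $q+1$ steps. This multiplies $S$ by $O(H)$, which does not affect Theorem~\ref{thm:seth}.}

\subsection{Linear Value Function}

Assume now that $w^*$ is the only satisfying assignment. The next lemma applies to any MDP that follows our conventions.

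\begin{lemma}\label{lem:verify}
Suppose that every ordinary state satisfies
\begin{equation}\label{eq:bellman}
F_s(w^*)=\max_a\Bigl(r(s,a)+\E_{s'\sim P(s,a)}F_{s'}(w^*)\Bigr).
\end{equation}
Then $V^*(s)=F_s(w^*)$ for all $s$. Suppose also that each $F_s$ is given as a linear combination of functions $\chi_1=1,\chi_2,\dots,\chi_d$. Then $V^*$ and $Q^*$ are inner products of $\theta=(\chi_j(w^*))_j$ with coefficient vectors that can be computed without $w^*$.
\end{lemma}
\begin{proof}
By uniqueness of $w^*$, the mean reward at a solved or lottery state is $F_s(w^*)$. Backward induction with \eqref{eq:bellman} gives the first statement. Let $\psi(s)$ be the coefficient vector of $F_s$. At an ordinary state let $\psi(s,a)$ be the coefficient vector of $r(s,a)+\E F_{s'}$. At the other states let $\psi(s,a)=\psi(s)$.
\end{proof}

\begin{claim}\label{clm:det}
Both MDPs above satisfy \eqref{eq:bellman}.
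\end{claim}
\begin{proof}
Evaluate all potentials at $y=w^*$. For every $i$,
\begin{equation}\label{eq:flip}
l+1+\dist(w^{\oplus i},y)=l+\dist(w,y)+2[y_i=w_i].
\end{equation}
The indicator $[y_I=w_I]$ is the minimum of $[y_i=w_i]$ and $[y_{I\setminus i}=w_{I\setminus i}]$. Since $g$ is decreasing, \eqref{eq:bellman} holds at $\st{Choose}$ states.

Consider an ordinary $\st{Walk}$ state with $l<4v$. In part 1, $w^*$ satisfies the clause that $w$ violates, so the indicator in the next state is zero. In part 2, $w\ne w^*$, so the indicator in \eqref{eq:flip} is zero for some $i$. In both cases \eqref{eq:bellman} follows. If $l=4v$, it follows from $g(0)=1$ and $b_\rho=b_{\rho+1}+c_{\rho+1}$.

Now consider $\st{Reset}(\rho,i,e,w)$ with $i<v$. The action that makes bit $i+1$ equal to $y_{i+1}$ leaves both arguments of $g$ unchanged. The other action moves the first argument by one within $[4v,5v]$, where $|g'|\le2/(25v)$. It also increases the second argument by one within $[0,v]$, where $g'\le-8/(25v)$. The change in potential is therefore at most
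\[
\frac{2c_\rho}{25v}-\frac{8c_{\rho+1}}{25v}=0 .
\]
Finally, for $i=v$ the potential equals the reward plus the next potential.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Let $\sigma_i=(-1)^{y_i}$. Each distance above is affine in $\sigma$. Since $w$ violates the clause in question, $E=[y_I=w_I]$ is the indicator that $y$ falsifies a suffix of that clause. There are at most $qm$ such functions $E$. Moreover,
\[
g(x+2E)=g(x)+E\cdot\bigl(g(x+2)-g(x)\bigr),
\]
and the last factor is affine in $x$. So every potential is a combination of the monomials of degree at most two in $\sigma$ and, in part 1, the functions $E$ and $E\sigma_i$. This gives the stated dimensions. The coefficient vectors have $\ell_1$ norm $O(1)$, and $\theta\in[-1,1]^d$. After rescaling by a constant, Lemma~\ref{lem:verify} and Claim~\ref{clm:det} give the promise with $B=O(\sqrt d)$. In part 2, a call evaluates $C$ only at the recorded $w$ and at the lottery's draw.

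At the start state, $0.73=\frac14+\frac34g(v)\le V^*(s_0)\le1$. In particular every path has expected total reward at most $1$. A path that avoids the solved states has expected total reward at most
\[
\sum_\rho c_\rho\,g(4v)+4^{-v}\le\tfrac1{25}+\tfrac14=0.29 .
\]
A good policy has value above $0.6$, so it reaches a solved state with probability at least $1/4$.
\end{proof}

\subsection{RL algorithm to SAT algorithm}\label{sec:reduction}

\paragraph{Algorithm.}
Given $C$, build an instance that encodes it and run the RL algorithm, stopping it if it exceeds its time bound. Run the returned policy for one episode. If the episode reaches a solved state, output the assignment recorded there.

\paragraph{Correctness.}
Any output satisfies $C$, even if the instance violates the promise. If $C$ has a unique solution, it is found with probability at least $\frac9{10}\cdot\frac14>\frac15$.

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
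Take $q$ and $K'$ from Proposition~\ref{prop:unique} for the given $\eps$. Apply part 1 of Proposition~\ref{prop:det} to $q$-CNF formulas with at most $K'v$ clauses. The instances have $N=\poly(v)$ and $d,H\le Kv^2\le K\log^2S$, for a constant $K$ that depends only on $\eps$. In either model, an algorithm as in the theorem would find unique solutions in time $2^{(1-\eps)v}\poly(v)$. This contradicts Proposition~\ref{prop:unique}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Use part 2 with $C(y)=[y=w^*]$ for a uniformly random $w^*$. Suppose the RL algorithm makes at most $T$ calls. Then the procedure above evaluates $C$ at most $2(T+H)$ times, and with probability at least $1/5$ one of these evaluations is at $w^*$. Until that happens all evaluations return zero, so its probability is at most $2(T+H)/2^v$. Hence $T\ge2^v/10-H=\Omega(S/\log^3S)$.
\end{proof}

\section{Lower Bound Construction for Circuits}\label{sec:circ}

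This section handles arbitrary circuits with only two actions.

\begin{proposition}\label{prop:circ}
Given a circuit $C$ with $v$ inputs and $m$ gates, one can construct in time $2^{O(\log^3m)}$ a two-action instance that encodes $C$ and has
\[
S\le2^{v+O(\log^3m)},\qquad N\le2^{O(\log^3m)} .
\]
\end{proposition}

As before, the construction does not refer to a solution. Statements about $w^*$ assume that it is the unique one.

\subsection{Disputes about a computation}

Pad the circuit so that $m=2^\mu$ with $\mu\ge2$. Order the gates topologically, with the inputs first and the output last. Let $C_t(y)\in\{0,1\}$ be the value of gate $t$ on input $y$. Fix a prime field $\F$ with $2\mu+1\le|\F|\le4\mu+2$. List $\{0,1\}^\mu\subset\F^\mu$ as $p_1,\dots,p_m$. Let $\delta_t$ be the multilinear polynomial that is one at $p_t$ and zero at the other points of $\{0,1\}^\mu$. For $0\le t\le m$ define the \emph{table}
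\[
T_t^y(\alpha)=\sum_{j\le t}C_j(y)\,\delta_j(\alpha),\qquad\alpha\in\F^\mu .
\]
It has degree at most $\mu$ in $\alpha$, and $T_t^y(p_j)=C_j(y)$ for $j\le t$.

A \emph{literal} is one of the following Boolean functions of $y$: the constant $1$, or $[T_t^y(\alpha)=c]$ or $[T_t^y(\alpha)\ne c]$ for some $t$, $\alpha$ and $c\in\F$. There are $2^{O(\mu\log\mu)}$ literals, and they include $[y_i=0]$ and $[y_i=1]$. Put $D=6\mu+6$. A \emph{monomial} is a list of $D$ literals, viewed as their product; shorter lists are padded with $1$. A \emph{mixture} is a convex combination of monomials.

\begin{lemma}\label{lem:dispute}
For every $w$ with $C(w)=0$ there is a rooted tree $\mathcal D_w$, whose nodes $z$ carry mixtures $G_z$, with the following properties.
\begin{enumerate}
\item At the root, $G_z(w^*)=1$.
\item An inner node is a \emph{choice node} or a \emph{chance node}. A choice node has two children, and $G_z(w^*)$ is the maximum of their values at $w^*$. At a chance node, $G_z(w^*)$ is the average of the children's values.
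\item A leaf is \emph{halving} or \emph{pointing}. A halving leaf comes with a number $\lambda\in[0,\frac12]$ and a mixture $\Pi$ such that $G_z(w^*)=\lambda\Pi(w^*)$. A pointing leaf comes with an index $i\le v$ such that $G_z(w^*)=0$ if $w^*_i=w_i$.
\end{enumerate}
The tree and all its labels can be computed from $C$ and $w$ in time $2^{O(\mu^3)}$, and all denominators are at most $2^{O(\mu^3)}$.
\end{lemma}

\begin{proof}
Write $\same(t,\alpha)$ for the literal $[T_t^y(\alpha)=T_t^w(\alpha)]$, and $\diff(t,\alpha)$ for its complement. List $\F^\mu$ as $\alpha_1,\dots,\alpha_U$, and put
\[
A_{t,j}=\frac1U\Bigl(\sum_{i\le j}\same(t,\alpha_i)+U-j\Bigr),\qquad A_t=A_{t,U}.
\]
Each label will be a product of averages of literals. Starting from a label $G$, we use two operations.

To \emph{ask} a literal $\ell$, create a choice node with children $G\ell$ and $G(1-\ell)$. We call these the answers yes and no. The choice node is valid because $G\ge0$.

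To \emph{scan} table $t$, start from $GA_{t,0}=G$. For $j<U$, make $GA_{t,j}$ a choice node with children
\[
GA_{t,j+1}\qquad\text{and}\qquad GA_{t,j}\diff(t,\alpha_{j+1}).
\]
Neither child exceeds the parent. The first equals it if $\same(t,\alpha_{j+1})=1$, and the second equals it otherwise. The scan ends when a second child is taken or when $GA_t$ is reached. It thus contributes at most two factors, one of which is either $A_t$ or some $\diff(t,\alpha)$.

\emph{Step 1: binary search.}
Label the root $A_0\diff(m,p_m)$. Table $0$ is identically zero and $C(w^*)\ne C(w)$, so this label is one at $w^*$. We maintain indices $t_0<t_1$, initially $0$ and $m$, such that the label has a factor $A_{t_0}$ and a factor $\diff(t_1,\alpha)$ for some $\alpha$. Scanning table $(t_0+t_1)/2$ lets us replace one of the two indices by the midpoint. After $\mu$ scans the label has factors $A_{t-1}$ and $\diff(t,\alpha)$ for some $t$ and $\alpha$.

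\emph{Step 2: one gate.}
Ask $\same(t-1,\alpha)$. If gate $t$ is an input, also ask $[y_t=w_t]$. If it reads gates $t',t''<t$, ask instead $\same(t-1,p_{t'})$ and $\same(t-1,p_{t''})$.

Suppose all answers are yes. Any $y$ that makes them true has $C_t(y)=C_t(w)$. Since $T_t^y(\alpha)=T_{t-1}^y(\alpha)+C_t(y)\delta_t(\alpha)$, such a $y$ makes $\diff(t,\alpha)$ false. The label is therefore identically zero, and we end with a halving leaf with $\lambda=0$ and $\Pi=1$. If $[y_t=w_t]$ was answered no, we end with a leaf pointing to $t$. In every other case the label has the form $G'A_{t-1}$, where $G'$ has a factor $\diff(t-1,\alpha')$ for some $\alpha'$.

\emph{Step 3: a random line.}
Create a chance node with a child $G'L_\beta$ for each $\beta\in\F^\mu$, where
\[
L_\beta=\frac1{|\F|-1}\sum_{c\in\F\setminus\{0\}}\same(t-1,\alpha'+c\beta).
\]
For $c\ne0$ and uniform $\beta$, the point $\alpha'+c\beta$ is uniform. So $\E_\beta L_\beta=A_{t-1}$, as required.

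Now ask each of the $|\F|-1$ literals in $L_\beta$. Let $Y$ be the product of the answers, and let $\lambda$ be the fraction answered yes. Wherever $Y=1$ we have $L_\beta=\lambda$, so the final label equals $\lambda G'Y$ as a function of $y$. If $\lambda\le\frac12$, this is a halving leaf with $\Pi=G'Y$.

Suppose $\lambda>\frac12$, and suppose $G'Y$ is nonzero at some $y$. The polynomial $c\mapsto(T_{t-1}^y-T_{t-1}^w)(\alpha'+c\beta)$ has degree at most $\mu$ and is nonzero at $c=0$. But it has more than $(|\F|-1)/2\ge\mu$ roots, a contradiction. So the label is identically zero, and this is again a halving leaf, with coefficient zero.

\emph{Size.}
A label has at most $2+2\mu+3+(|\F|-1)\le D$ factors, so it expands into a mixture. Its denominators divide $U^{\mu+1}(|\F|-1)$. A node is determined by the positions reached in the scans, the direction $\beta$, and the answers given. This takes $O(\mu^2\log\mu)$ bits, as does a monomial. The bounds follow.
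\end{proof}

\subsection{A game that loses weight}

We now combine $v$ disputes into a game on a directed acyclic graph.

\begin{definition}[Weighted Game]\label{def:game}
In a weighted game, each node $u$ has a weight $\omega_u>0$ and a function $f_u$. The function is a nonnegative combination of monomials whose coefficients sum to at most $2\omega_u$. Every node has one of three types.
\begin{enumerate}
\item A \emph{monomial leaf} has $\omega_u=1$, and $f_u$ is a single monomial.
\item A \emph{solved leaf} records a satisfying assignment.
\item An \emph{inner node} has two moves. Move $a$ assigns coefficients $\lambda_a(u')\ge0$ to the successors $u'$, and
\begin{equation}\label{eq:game}
f_u(w^*)=\max_a\sum_{u'}\lambda_a(u')f_{u'}(w^*),\qquad
\omega_u\ge\max_a\sum_{u'}\lambda_a(u')\,\omega_{u'} .
\end{equation}
\end{enumerate}
\end{definition}

The point of the next lemma is that the root's weight is smaller than its value.

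\begin{lemma}\label{lem:game}
There is a weighted game whose root has $f=3v$ and $\omega=5v/2$. Its nodes have names of $v+O(\mu^3)$ bits, and its depth is $2^{O(\mu^3)}$. In time $2^{O(\mu^3)}$ one can check a name and compute the node's type, weight, function and moves.
\end{lemma}

\begin{proof}
Let $\agr_w=\sum_{i\le v}[y_i=w_i]$. There is one leaf for each monomial. The other nodes are listed below. For $\st{Name}$ we require $0\le i<v$, and for $\st{Hub}$ we require $0\le r\le v$. For the last three types we require $C(w)=0$ and $1\le r\le v$, and $z$ is a node of $\mathcal D_w$. For the last two types, $z$ must be a pointing leaf, and $i$ denotes its index.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Node & Function & Weight\\ \midrule
$\st{Name}(w_1,\dots,w_i)$ & $\sum_{j\le i}[y_j=w_j]+3v-i$ & $5v/2$\\[2pt]
$\st{Hub}(r,w)$ & $\agr_w+2r$ & $v+3r/2$\\[2pt]
$\st{Dispute}(r,w,z)$ & $\agr_w+2r-1+G_z$ & $v+3r/2$\\[2pt]
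$\st{Redo}(r,w,z)$ & $\sum_{j\ne i}[y_j=w_j]+2r-1$ & $v+3(r-1)/2$\\[2pt]
$\st{Pick}(w,z)$ & $[y_i=w_i]+G_z$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In every row the coefficients sum to at most twice the weight. The root is $\st{Name}$ of the empty string.

We write a move as a formal sum of successors. A mixture in such a sum stands for the corresponding combination of monomial leaves, which has weight one. If only one move is given, both moves are equal to it. We check \eqref{eq:game} in each case.
\begin{enumerate}
\item At a $\st{Name}$ node the two moves append $0$ and $1$. A complete string $w$ leads to $\st{Hub}(v,w)$. The weight is unchanged, and the values agree because $\max_c[y_{i+1}=c]=1$.
\item If $C(w)=1$, then $\st{Hub}(r,w)$ is a solved leaf. Otherwise, for $r=0$ its move is the sum of the $v$ leaves $[y_i=w_i]$. For $r\ge1$ its move is $\st{Dispute}(r,w,z)$, with $z$ the root of $\mathcal D_w$. In both cases value and weight are unchanged.
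\item If $z$ is a choice node, the moves at $\st{Dispute}(r,w,z)$ replace $z$ by its two children. If $z$ is a chance node, the move averages over its children. The weight is unchanged, and Lemma~\ref{lem:dispute} gives the equality of values.
\item If $z$ is a halving leaf, the move is $\st{Hub}(r-1,w)+1+\lambda\Pi$. It has the right value. Its weight is at most $v+\frac32(r-1)+1+\frac12=v+\frac32r$.
\item If $z$ is a pointing leaf, the move is $\st{Redo}(r,w,z)+\st{Pick}(w,z)$. The two functions add up to that of $\st{Dispute}(r,w,z)$. The weights add up to $v+\frac32r-\frac12$.
\item At $\st{Redo}(r,w,z)$ the moves are $\st{Hub}(r-1,w)$ and $\st{Hub}(r-1,w^{\oplus i})$. The weight is unchanged. The better move agrees with $w^*$ at coordinate $i$, so the values agree.
\item At $\st{Pick}(w,z)$ the moves are $[y_i=w_i]$ and $G_z$, each of weight one. At $w^*$ both are nonnegative, and one of them is zero by Lemma~\ref{lem:dispute}. Their maximum is therefore their sum.
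\end{enumerate}
A path passes through at most $v$ disputes. A name contains at most one assignment, together with counters and either a monomial or a node of $\mathcal D_w$. The remaining claims follow from Lemma~\ref{lem:dispute}.
\end{proof}

\subsection{From circuits to 2-action MDPs}

The MDP has $v$ rounds, and each round plays the game $h$ times. Let $h$ be the least positive integer with $(1+hD)(5/6)^h\le1/16$, so that $h=O(\log\mu)$. Set
\[
\Delta=1+hD,\qquad\kappa=\Delta(5/6)^h,\qquad a_\rho=\frac{\kappa^\rho}2,\qquad
b_\rho=\frac{(\Delta-1)(5/6)^h}{1-\kappa}\,a_\rho .
\]
These offsets $b_\rho$ replace those of Section~\ref{sec:det}. We have $\kappa\le1/16$ and $b_\rho\le a_\rho/15$. Also,
\begin{equation}\label{eq:scales}
a_{\rho+1}=\Delta(5/6)^ha_\rho,\qquad b_{\rho+1}=b_\rho-(\Delta-1)(5/6)^ha_\rho .
\end{equation}

\paragraph{States.}
Below, $0\le\rho<v$, and $u$ is a node of the game. The symbol $X$ denotes a list of $1+jD$ literals, viewed as their product.
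\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
State & Range & Potential\\ \midrule
$\st{Hold}(\rho,j,X)$ & $0\le j\le h$ & $b_\rho+a_\rho(5/6)^jX$\\[2pt]
$\st{Play}(\rho,j,X,u)$ & $0\le j<h$ & $b_\rho+a_\rho(5/6)^{j+1}Xf_u/\omega_u$\\[2pt]
$\st{Stop}(\rho)$ & & $b_\rho$\\
\bottomrule
\end{tabular}
\end{center}
We also have a state $\st{Hold}(v,0,\ell)$ for each literal $\ell$. The start state is $\st{Hold}(0,0,1)$. Every potential is a nonnegative combination of products of at most $\Delta$ literals. In round $\rho$ its coefficients sum to at most
\begin{equation}\label{eq:mass}
a_\rho\bigl(\tfrac1{15}+\tfrac53\bigr)\le2a_\rho\le16^{-\rho}.
\end{equation}

\paragraph{Termination Condition.}
A $\st{Play}$ state is solved if $u$ is a solved leaf. The states $\st{Hold}(v,0,\ell)$ are lottery states, as \eqref{eq:mass} permits. All other states are ordinary. The state $\st{Stop}(\rho)$ pays $b_\rho$ and leads to $\bot$.

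\paragraph{State Action Transition.}
\begin{enumerate}
\item For $j<h$, the state $\st{Hold}(\rho,j,X)$ leads to $\st{Play}(\rho,j,X,u)$, with $u$ the root.
\item If $u$ is an inner node, action $a$ at $\st{Play}(\rho,j,X,u)$ leads to $\st{Play}(\rho,j,X,u')$ with probability $\lambda_a(u')\omega_{u'}/\omega_u$. By \eqref{eq:game} these probabilities sum to at most one. The remaining probability goes to $\st{Stop}(\rho)$.
\item If $u$ is a monomial leaf, $\st{Play}(\rho,j,X,u)$ leads to $\st{Hold}(\rho,j+1,Xf_u)$.
\item At $\st{Hold}(\rho,h,\ell_1\cdots\ell_\Delta)$, the first action leads to $\st{Stop}(\rho)$. The second leads to $\st{Hold}(\rho+1,0,\ell_i)$ for a uniformly random $i\le\Delta$.
\end{enumerate}

\paragraph{Size of state space.}
The list $X$ takes $O(\Delta\mu\log\mu)=O(\mu^3)$ bits. A state therefore takes $v+O(\mu^3)$ bits, and the horizon is $2^{O(\mu^3)}$.

\subsection{Linear Value Function}

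\begin{claim}\label{clm:circ}
This MDP satisfies \eqref{eq:bellman}.
\end{claim}
\begin{proof}
The claim is immediate for $\st{Stop}$ states. Transition 1 preserves the potential because $f_u/\omega_u=6/5$ at the root. Transition 3 preserves it because $\omega_u=1$. In transition 2, the expected next potential under action $a$ is
\[
b_\rho+\frac{a_\rho(5/6)^{j+1}X}{\omega_u}\sum_{u'}\lambda_a(u')f_{u'} .
\]
Since $X\ge0$, equation \eqref{eq:bellman} follows from \eqref{eq:game}.

In transition 4, the first action gives $b_\rho$. By \eqref{eq:scales}, the second gives
\[
b_{\rho+1}+\frac{a_{\rho+1}}\Delta\sum_i\ell_i=b_\rho+a_\rho(5/6)^h\Bigl(\sum_i\ell_i-\Delta+1\Bigr).
\]
For Boolean values, $\ell_1\cdots\ell_\Delta=\max\{0,\sum_i\ell_i-\Delta+1\}$. The larger of the two therefore equals the current potential.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circ}]
Apply Lemma~\ref{lem:verify} and Claim~\ref{clm:circ}, taking the functions $\chi_j$ to be all products of $\Delta$ literals. Then $d=2^{O(\mu^3)}$ and $\theta\in\{0,1\}^d$. By \eqref{eq:mass}, all features have $\ell_1$ norm at most one. So the promise holds with $B=\lceil\sqrt d\rceil$.

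By Lemma~\ref{lem:game}, the features, rewards and transition probabilities at a state can be computed in time $2^{O(\mu^3)}$. The transition probabilities have denominators at most $2^{O(\mu^3)}$. Let $Z$ be $2^v$ times the factorial of this bound. Then $Z$ has $2^{O(\mu^3)}$ bits, and a uniform seed in $\{1,\dots,Z\}$ suffices to sample the transitions and the lottery exactly. This gives circuits of size $2^{O(\mu^3)}$.

Finally, $V^*(s_0)=b_0+a_0\ge1/2$, and an episode receives a reward only at its last step. Unless that step is at a solved state, the mean reward is at most $\max(b_0,16^{-v})\le1/16$. A good policy has value above $3/8$. It therefore reaches a solved state with probability at least $3/8-1/16>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Assume (a). Reduce the error of the \csat\ algorithm by repetition, and use it in Proposition~\ref{prop:upper}. This gives (b). Statements (c) and (d) are special cases of (b).

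Now assume (c) or (d), and let $C$ be a circuit. Apply Theorem~\ref{thm:vv} to get a circuit $C'$ with the same $v$ inputs and $\poly(m)$ gates. Encode $C'$ by Proposition~\ref{prop:circ} in case (c), and by part 2 of Proposition~\ref{prop:det} in case (d). Then $S\le2^v\qpoly(m)$ and $N\le\qpoly(m)$. The procedure of Section~\ref{sec:reduction} thus takes time $2^{\gamma v}\qpoly(m)$. Any assignment it returns satisfies $C$. If $C$ is satisfiable, it returns one with probability $\Omega(1/v)$. Repeating $O(v)$ times gives (a).
\end{proof}

\appendix
\section{Hardness of SAT with a unique solution}\label{app:unique}

\begin{proposition}\label{prop:unique}
Assume rSETH. For every $\eps>0$ there are $q$ and $K'$ with the following property. No randomized algorithm with running time $2^{(1-\eps)v}\poly(v)$ finds, with probability at least $1/5$, the solution of every uniquely satisfiable $q$-CNF formula with $v$ variables and at most $K'v$ clauses.
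\end{proposition}

The proof uses two published results.

\begin{theorem}[\cite{CIKP08}]\label{thm:cikp}
Let $s_q$ be the infimum of those $\delta$ for which $q$-SAT has a randomized algorithm with running time $O(2^{\delta v})$. Define $s'_q$ in the same way, under the promise that there is at most one solution. Then $\lim_{q\to\infty}s'_q=\lim_{q\to\infty}s_q$.
\end{theorem}

\begin{theorem}[Sparsification \cite{IPZ01}]\label{thm:ipz}
For all $q$ and $\delta>0$ there are a constant $K'$ and an algorithm with running time $2^{\delta v}\poly(v)$ that writes any $q$-CNF formula on $v$ variables as a disjunction of at most $2^{\delta v}$ formulas. Each of these is a $q$-CNF formula on the same variables with at most $K'v$ clauses.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
We may assume $\eps<1$. By rSETH and Theorem~\ref{thm:cikp}, there is a $q$ with $s'_q>1-\eps/2$. Take $K'$ from Theorem~\ref{thm:ipz} with $\delta=\eps/4$. Given a $q$-CNF formula with at most one solution, sparsify it. Each resulting formula has at most one solution. Run the supposed algorithm ten times on each, and check every output. This decides satisfiability with bounded error in time $2^{(1-3\eps/4)v}\poly(v)$, a contradiction.
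\end{proof}

For circuits we use isolation by random parity constraints, which adds no inputs.

\begin{theorem}[\cite{VV86}]\label{thm:vv}
A randomized polynomial-time algorithm maps a circuit $C$ with $v$ inputs and $m$ gates to a circuit $C'$ with the same inputs and $m+O(v^2)$ gates. Every solution of $C'$ is a solution of $C$. If $C$ is satisfiable, then with probability $\Omega(1/v)$ the circuit $C'$ has exactly one solution.
\end{theorem}

\section{Upper Bounds}\label{app:upper}

The algorithm below uses only the linearity of $V^*$.

\begin{proposition}\label{prop:upper}
\lrl\ can be solved in randomized time $\poly(N)$, given an oracle for \csat\ on circuits with at most $\log S$ inputs.
\end{proposition}

\begin{proof}
By a \emph{search} we mean finding a state that satisfies a condition computable in time $\poly(N)$, or learning that there is none. Fixing the bits of the state one at a time, a search takes at most $1+\log S$ oracle calls.

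\emph{Step 1: a core set.}
Let $\lambda=1/(100HB)$ and start with $\Sigma=\lambda^2I$. While a search finds a state with $\psi(s)^\top\Sigma^{-1}\psi(s)>1$, add $\psi(s)\psi(s)^\top$ to $\Sigma$. Let $s_1,\dots,s_J$ be the states found. Each addition at least doubles $\det\Sigma$, so $2^J\le(1+J/\lambda^2)^d$. Hence $J=O(d\log(2d/\lambda))$. Put $\eta=1/(400H^2(J+1))$.

\emph{Step 2: an empirical model.}
Draw $\poly(N)$ independent seeds and fix them. Let $\hat r(s,a)$ be the average reward over these seeds, and let $\hat p(s,a)$ be the average of $\psi(s')$ over the resulting next states $s'$. Both are computable from $(s,a)$ in time $\poly(N)$. We apply Hoeffding's inequality and a union bound over $Sk(d+1)$ averages, recalling that $\log S\le N$. With probability at least $0.99$,
\begin{equation}\label{eq:emp}
|\hat r(s,a)-r(s,a)|+2B\,\bigl\|\hat p(s,a)-\E_{s'\sim P(s,a)}\psi(s')\bigr\|_2\le\eta\qquad\text{for all }s,a .
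\end{equation}
Assume this event.

\emph{Step 3: the value of one state.}
Fix a state $\bar s$ and a number $\tau$. Consider the following inequalities in $\xi\in\R^d$:
\begin{equation}\label{eq:lp}
\ip{\xi}{\psi(\bar s)}\le\tau+\eta,\qquad
\hat r(s,a)+\ip{\xi}{\hat p(s,a)-\psi(s)}\le2\eta\quad\text{for all }s,a .
\end{equation}
Each has the form $\ip{\xi}{x}\le c$ with $\|x\|_2\le2$. A violated one, if any exists, can be found with $k$ searches. Start from $\xi=0$, and replace $\xi$ by $\xi-\eta x/4$ whenever an inequality is violated. Give up if $\|\xi\|_2>2B$ or if more than $4B^2/\eta^2$ updates are made. Call $\tau$ \emph{accepted} if the process ends at a solution of \eqref{eq:lp} without giving up.

Suppose $\tau\ge V^*(\bar s)$. By the Bellman equation and \eqref{eq:emp}, $\theta$ satisfies every inequality with slack at least $\eta$. Each update therefore lowers $\|\xi-\theta\|_2^2$ by at least $\eta^2/2-\eta^2/4=\eta^2/4$. This quantity starts at no more than $B^2$, so $\tau$ is accepted.

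Conversely, suppose $\tau$ is accepted with solution $\xi$. By \eqref{eq:emp},
\[
\ip{\xi}{\psi(s)}\ge r(s,a)+\E_{s'\sim P(s,a)}\ip{\xi}{\psi(s')}-3\eta\qquad\text{for all }s,a .
\]
Summing in expectation along an optimal policy gives $\ip{\xi}{\psi(\bar s)}\ge V^*(\bar s)-3H\eta$. Hence $\tau\ge V^*(\bar s)-4H\eta$.

So the least accepted multiple of $\eta$ in $[0,H]$ is within $4H\eta$ of $V^*(\bar s)$. Compute this estimate $\tau_j$ for each core state $s_j$.

\emph{Step 4: extrapolation.}
Let $\hat\theta=\Sigma^{-1}\sum_j\tau_j\psi(s_j)$. For a state $s$, put $x=\Sigma^{-1}\psi(s)$ and $\alpha_j=\ip{\psi(s_j)}{x}$. By Step 1,
\[
\sum_j\alpha_j^2+\lambda^2\|x\|_2^2=\psi(s)^\top\Sigma^{-1}\psi(s)\le1 .
\]
Therefore
\[
|\ip{\hat\theta-\theta}{\psi(s)}|=\Bigl|\sum_j\alpha_j(\tau_j-V^*(s_j))-\lambda^2\ip{\theta}{x}\Bigr|
\le4H\eta\sqrt J+\lambda B\le\frac1{50H}.
\]
The same bound holds with $\hat p(s,a)$ in place of $\psi(s)$, since $\hat p(s,a)$ is an average of state features. By \eqref{eq:emp}, the estimate $\hat r(s,a)+\ip{\hat\theta}{\hat p(s,a)}$ is then within $1/(50H)+\eta\le1/(40H)$ of $Q^*(s,a)$ everywhere.

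Output the policy that maximizes this estimate. It loses at most $1/(20H)$ per step, and so at most $1/20$ in total. It is therefore good. All numbers in the algorithm are rationals with $\poly(N)$ bits, and the policy has a circuit of size $\poly(N)$.
\end{proof}

\end{document}
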